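\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Message passing without a warm start \\ for synchronization problems over compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a synchronization problem, $n$ elements of a compact group must be estimated from noisy measurements of their ratios, taken on several frequencies. Perry, Wein, Bandeira and Moitra gave an approximate message passing (AMP) algorithm for this task. They predicted heuristically that, under Gaussian noise, it reaches a certain fixed point of state evolution, and that it is statistically optimal exactly when this point minimizes the Bethe free energy. We construct an initialization under which both predictions hold. The result covers every compact group and every finite list of frequencies, at all signal-to-noise ratios except countably many on each ray. The initialization needs no side information and runs in time $O(n^2\log n)$. It uses $O(\log n)$ matrix--vector products, which is the optimal order. A spectral start would not suffice, even for $U(1)$ with two frequencies, because state evolution can have further unstable fixed points above the origin. Our procedure escapes each of them in turn, and aligns the frequencies by solving an orbit recovery problem of bounded dimension.
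\end{abstract}

\section{Introduction}

Many estimation tasks come down to finding a low-rank matrix hidden in noise, and often the signal has structure that principal component analysis (PCA) cannot see. Synchronization problems are a prominent family of this kind. The unknowns $g_1,\dots,g_n$ lie in a compact group $G$, and the data are noisy functions of the ratios $g_ug_v^{-1}$. The group is $\ZZ/2$ in community detection, $U(1)$ in angular synchronization \cite{singer}, and $SO(3)$ in the estimation of three-dimensional orientations. Expanding the measurements in irreducible representations, or \emph{frequencies}, produces several spiked matrices whose spikes are tied together by the group.

Perry, Wein, Bandeira and Moitra \cite{pwbm} designed an AMP algorithm that exploits these ties. For Gaussian noise they derived, non-rigorously, a \emph{state evolution} recurrence with one parameter per frequency. Their main prediction is that AMP, given no prior guess, attains the fixed point $\gamma^*$ that the recurrence reaches from a small positive start. They also predicted that this performance is statistically optimal exactly when $\gamma^*$ minimizes the Bethe free energy. As they pointed out, the initialization obstructs a proof: an uninformed start corresponds in the limit to the fixed point $0$, which the recurrence never leaves.

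For $\ZZ/2$ this obstruction has since been removed. Deshpande, Abbe and Montanari \cite{dam} had proved optimality from a warm start. Montanari and Venkataramanan \cite{mv} proved state evolution from a spectral start, and Li, Fan and Wei \cite{lfw}, building on \cite{lw}, treated a random start for signal-to-noise ratios in $(1,1.2]$. The general theorem of \cite{mv} allows one matrix of any fixed rank. However, when the spike has a repeated eigenvalue, as it does for every representation of dimension above one, their state evolution has a random initial condition. For several coupled matrices, state evolution is known from an informative start \cite{rr}. Yang, Sen and Lu \cite{ysl} recently analyzed a spectral method for coupled rank-one matrices, and left open the behavior of AMP started from it.

On the statistical side, Yang, Wee and Fan \cite{ywf} proved a replica formula for every compact group, as a supremum over positive semidefinite matrices, and solved it for $U(1)$ with one frequency. Low-degree lower bounds below the spectral threshold appear in \cite{kbk,li}. To our knowledge, no polynomial-time algorithm was known to attain $\gamma^*$ without side information for general groups, or even for $U(1)$ with two frequencies.

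In this paper we give such an algorithm for every compact group and every finite list of frequencies. We keep the iteration of \cite{pwbm} and change only its starting point, which we compute from the data in nearly linear time. From that point the iterates obey the predicted recurrence, and the recurrence converges to $\gamma^*$ outside an exceptional set of signal-to-noise ratios (Theorem~\ref{thm:main}). We also prove that the matrix problem of \cite{ywf} always has a scalar maximizer, and deduce the predicted criterion for optimality (Theorem~\ref{thm:opt}). In particular, for every group the algorithm is asymptotically Bayes-optimal once the common signal-to-noise ratio exceeds a constant.

Three limitations should be stated. We do not analyze the small random initialization used in the experiments of \cite{pwbm}. The parameters of our procedure depend on the group and on the signal-to-noise ratios, and some are obtained by compactness. Finally, we do not prove that improving on $\gamma^*$ is computationally hard.

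Section~\ref{sec:intuition} explains the difficulties and our approach in the case of $U(1)$. Section~\ref{sec:alg} sets up the general problem and states the results. Section~\ref{sec:se} studies state evolution as a deterministic system. We construct the initialization in Section~\ref{sec:init} and prove state evolution in Section~\ref{sec:correct}. Section~\ref{sec:gaps} treats statistical optimality. Auxiliary proofs are in the appendices.

\section{Intuition: $U(1)$ synchronization with two frequencies}\label{sec:intuition}

Let $x\in U(1)^n$ be uniform, let $W_1,W_2$ be independent GUE matrices, and suppose we observe
$$M_1=\frac{\lambda_1}{n}xx^*+\frac{1}{\sqrt n}W_1,\qquad M_2=\frac{\lambda_2}{n}x^2(x^2)^*+\frac1{\sqrt n}W_2,$$
where the square is entrywise. This section is informal, and the proofs do not depend on it.

\subsection{Why a spectral start is not enough}

\paragraph{Alignment.} If $\lambda_1,\lambda_2>1$, the top eigenvectors estimate $e^{i\phi_1}x$ and $e^{i\phi_2}x^2$ with unrelated phases. AMP presumes that $\phi_2=2\phi_1$. For a general group there is an unknown matrix on each frequency, and these matrices must be made to agree with a single group element.

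\paragraph{Further unstable fixed points.} Now take $\lambda_1=0.9$ and $\lambda_2=2$. PCA learns something about $x^2$ and nothing about $x$. By the symmetry $x_u\mapsto-x_u$, state evolution from this start has $\gamma_1=0$ forever. Yet $\gamma_1^*>0$, as we show in Section~\ref{sec:examples}. Knowledge of $x^2$ pushes the first problem toward $\ZZ/2$ synchronization, where half of the noise is irrelevant. AMP must therefore leave a second unstable fixed point, whose instability is created by what has already been learned.

\subsection{Our approach}

We access the data through matrix--vector products, and measure progress by how much of the signal lies in the span of the vectors queried so far. This quantity is bounded and never decreases.

The responses can be converted into one Gaussian observation of each $g_u$, with unknown coefficients shared by all vertices. Estimating these coefficients up to the action of $G$ is an orbit recovery problem \cite{orbit} of bounded dimension. Solving it aligns the frequencies and tells us our current state.

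Unless that state is already good enough, either one step of AMP makes constant progress, or AMP linearized at that state is unstable. In the second case $O(\log n)$ steps of a noisy power method make constant progress. Hence a bounded number of rounds suffices, and we never need to know which fixed points are visited.

Several ingredients come from earlier work. Linearizing message passing at the \emph{uninformative} point is a standard source of spectral methods; see \cite{ysl} and its references. A scalar noisy recursion governs the escape from that point in \cite{lfw}. Successive instabilities under vanishing side information were described for multi-index models in \cite{troiani}.

\section{AMP over general compact groups}\label{sec:alg}

\subsection{Representation theory preliminaries}

Let $\cP$ be a finite list of inequivalent nontrivial irreducible representations of $G$, with at most one from each conjugate pair. According to its type, $\rho\in\cP$ takes values in the $d_\rho\times d_\rho$ unitary matrices over $\KK_\rho=\RR$, $\mathbb C$ or $\mathbb H$. Put $\beta_\rho=\dim_\RR\KK_\rho$. We handle all frequencies at once through the real algebra
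$$\cA=\prod_{\rho\in\cP}\KK_\rho^{d_\rho\times d_\rho},\qquad \ip ab=\sum_\rho\beta_\rho\operatorname{Re}\operatorname{Tr}(a_\rho^*b_\rho),\qquad x(g)=(\rho(g))_\rho\in\cA.$$
The same formula defines an inner product on vectors and matrices over $\cA$. We write $|\cdot|$ for its norm and $\|\cdot\|$ for operator norms. The order $\preceq$ is the semidefinite order on every frequency. A vector in $\RR^\cP$ is identified with a list of multiples of the identity, and such elements of $\cA$ are called \emph{scalar}.

A \emph{standard Gaussian} has identity covariance for this inner product. If $z\in\cA$ is standard Gaussian, then
\begin{equation}\label{eq:cov}
\EE\ip{zc}{a}\ip{zc'}{a'}=\ip{ac^*}{a'c'^*}.
\end{equation}
So for independent copies $z_j$, the sum $\sum_jz_jc_j$ has the law of $z(\sum_jc_j^*c_j)^{1/2}$. A \emph{Gaussian ensemble} is a matrix $(A+A^*)/\sqrt2$ with $A$ standard Gaussian. Its frequencies are independent GOE, GUE or GSE matrices.

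\subsection{Gaussian observation model}

Fix signal-to-noise ratios $\lambda_\rho>0$, and let $s$ be the scalar with $s_\rho=\lambda_\rho\sqrt{d_\rho}$. Draw $g_1,\dots,g_n$ independently from Haar measure, and set $X=(x(g_u))_u\in\cA^n$, so that $X^*X=n$. We observe
$$H=\frac{s}{\sqrt n}XX^*+W,$$
where $W$ is an independent Gaussian ensemble. This is the model of \cite{pwbm}, rescaled as in Appendix~\ref{app:dict}. We will also use the weighted inner product $\ip ab_*=\ip{s^{-2}a}{b}$ on $\cA$, with norm $|\cdot|_*$.

Constants $c,C>0$ depend only on $(G,\cP,\lambda)$. For random quantities, $o(\cdot)$ and $O(\cdot)$ refer to the norm $|\cdot|$ and hold in probability as $n\to\infty$. Running times count real arithmetic operations, Gaussian samples and integrals over $G$ at unit cost.

\subsection{AMP algorithm}

For $w\in\cA$, let $\mu_w$ be the law of $x(h)$ when $h$ has Haar density proportional to $\exp\ip{w}{x(h)}$. Let $F(w)$ be its mean. The derivative $D(w)$ of $F$ is the covariance operator of $\mu_w$. Both $F$ and $D$ are bounded and Lipschitz, and we apply them to vectors entrywise.

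\begin{algorithm}[AMP for synchronization \cite{pwbm}]\label{alg:amp}
Given $w^0,V^{-1}\in\cA^n$, iterate for $k\ge0$:
$$V^k=F(w^k),\qquad w^{k+1}=\frac{s}{\sqrt n}HV^k-s^2V^{k-1}\Big(1-\frac1n(V^k)^*V^k\Big).$$
\end{algorithm}

Let $x=x(g)$ with $g$ Haar, and let $z$ be an independent standard Gaussian. For $\Gamma\succeq0$ in $\cA$, define
$$w_\Gamma=x\Gamma+z\Gamma^{1/2},\qquad T(\Gamma)=s^2\,\EE[F(w_\Gamma)^*F(w_\Gamma)].$$
The map $T$ is bounded, continuous and monotone, and it preserves scalars (Lemma~\ref{lem:T}). The state evolution of \cite{pwbm} is the scalar recurrence $\gamma^{k+1}=T(\gamma^k)$.

For $\sigma\in(0,1]$ and $\eps>0$, let $\gamma(\sigma,\eps)$ be the least fixed point of $\sigma T+\eps$, that is, the increasing limit of its iterates from $0$. It is monotone in both arguments. Set
$$\gamma(\sigma)=\lim_{\eps\downarrow0}\gamma(\sigma,\eps),\qquad\gamma^*=\gamma(1),\qquad\gamma^-=\lim_{\sigma\uparrow1}\gamma(\sigma).$$
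Thus $\gamma^*$ is the fixed point reached with vanishing side information. State evolution started below $\eps$ stays below $\gamma(1,\eps)$, so no vanishingly small start does better.

Multiplying $T$ by $\sigma$ amounts to multiplying $\lambda$ by $\sqrt\sigma$. Hence $\gamma^*$ is monotone along each ray of vectors $\lambda$, and $\gamma^-$ is its left limit. In particular, \emph{$\gamma^-=\gamma^*$ at all but countably many points of each ray}.

\subsection{Main results}

A function $\varphi$ is \emph{pseudo-Lipschitz} if $|\varphi(a)-\varphi(b)|$ is at most a constant times $(1+|a|+|b|)|a-b|$.

\begin{theorem}\label{thm:main}
Fix any $G$, $\cP$ and $\lambda$. There are a deterministic scalar $\gamma^0$ and a randomized algorithm that computes $(w^0,V^{-1})$ from $H$ alone, using $O(\log n)$ matrix--vector products and time $O(n^2\log n)$, such that the following hold with $\gamma^{k+1}=T(\gamma^k)$.
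\begin{enumerate}[(i)]
\item There is a random $h\in G$ such that, for every fixed $k\geq 0$ and pseudo-Lipschitz $\varphi$, the iterates of Algorithm~\ref{alg:amp} satisfy
$$\frac1n\sum_{u=1}^n\varphi\big(x(g_uh),w_u^k\big)\longrightarrow\EE\,\varphi\big(x,\gamma^kx+\sqrt{\gamma^k}\,z\big)\quad\text{in probability.}$$
\item The sequence $\gamma^k$ increases to $\gamma^-$. Its limit is therefore $\gamma^*$ for all but countably many $\lambda$ on each ray.
\end{enumerate}
\end{theorem}

To discuss optimality, define for $\Gamma\succeq0$
$$\psi(\Gamma)=\EE\log\int_G e^{\ip{w_\Gamma}{x(h)}}\,dh-\tfrac12\ip\Gamma1,\qquad\Psi(\Gamma)=\psi(\Gamma)-\tfrac14|\Gamma|_*^2.$$
On scalars, $-\Psi$ is the Bethe free energy of \cite{pwbm} up to an additive constant. The error of an estimate $Y$ of $XX^*$ is $\mathrm{Err}(Y)=n^{-2}\EE|s(XX^*-Y)|^2$, and $\mathrm{MMSE}_n$ is its minimum over all estimators. We call AMP \emph{Bayes-optimal} if, with the initialization above,
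$$\lim_{k\to\infty}\lim_{n\to\infty}\mathrm{Err}\big(V^k(V^k)^*\big)=\lim_{n\to\infty}\mathrm{MMSE}_n.$$
Since the error is a sum over frequencies, AMP is then optimal on each frequency separately.

\begin{theorem}\label{thm:opt}
Fix any $G$ and $\cP$.
\begin{enumerate}[(i)]
\item For every $\lambda$, the function $\Psi$ has a greatest maximizer $\bar\gamma$ in the order $\preceq$, and $\bar\gamma$ is scalar.
\item For all but countably many $\lambda$ on each ray, AMP is Bayes-optimal if and only if $\gamma^*$ is a global minimizer of the Bethe free energy.
\item There is $C_0=C_0(G,\cP)$ such that AMP is Bayes-optimal whenever $\min_\rho\lambda_\rho^2\ge C_0\max_\rho\lambda_\rho$.
\end{enumerate}
\end{theorem}

The number of products in Theorem~\ref{thm:main} cannot be reduced to $o(\log n)$ when $\gamma^-\ne0$. This is the analogue for our model of a lower bound of Simchowitz, El Alaoui and Recht \cite{ser}, and is proved in Appendix~\ref{app:lower}.

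\begin{proposition}\label{prop:lower}
If an algorithm sees $H$ only through $t$ adaptively chosen products $Hv$ with $v\in\cA^n$, and outputs $V\in\cA^n$ with $|V|\le\sqrt n$, then $\EE|X^*V/n|^2\le C^{t+1}/n$.
\end{proposition}

\section{MMSE estimation and state evolution}\label{sec:se}

\subsection{MMSE estimator}

The posterior law of $x$ given $w_\Gamma$ is $\mu_{w_\Gamma}$, because $|x(h)\Gamma^{1/2}|$ does not depend on $h$. Writing $F=F(w_\Gamma)$ and $D=D(w_\Gamma)$, we therefore have $\EE x^*F=\EE F^*F$. Let $x'$ be an independent sample from this posterior, and define a linear operator on $\cA$ by
$$L_\Gamma(a)=s^2\,\EE\big[\Delta\ip\Delta a\big],\qquad\Delta=(x-F)^*(x'-F).$$
It is self-adjoint and positive semidefinite for $\ip\cdot\cdot_*$. Norms of operators on $\cA$ always refer to this inner product.

\begin{lemma}\label{lem:T}
The maps $T$ and $\Gamma\mapsto L_\Gamma$ are continuous. The map $T$ is monotone for $\preceq$, preserves scalars, and satisfies $0\preceq T\preceq s^2$. For $a\in\cA$ and $B\succeq0$,
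\begin{align}
\ip{a}{L_\Gamma a}_*&\le\EE\ip{xa}{D[xa]},\label{eq:signal}\\
L_\Gamma(B)&=s^2\,\EE\big[D[zB^{1/2}]^*\,D[zB^{1/2}]\big]\succeq0,\label{eq:noise}\\
T(\Gamma+\eps B)&=T(\Gamma)+\eps L_\Gamma(B)+o(\eps)\quad\text{as }\eps\downarrow0,\label{eq:deriv}
\end{align}
where $z$ in \eqref{eq:noise} is a standard Gaussian independent of $w_\Gamma$.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence, and $T\preceq s^2$ from $x^*x=1$. Since $\ip\Delta a=\ip{x'-F}{(x-F)a}$,
$$\ip a{L_\Gamma a}_*=\EE\ip{(x-F)a}{D[(x-F)a]}=\EE\ip{xa}{D[xa]}-\EE\ip{Fa}{D[Fa]},$$
which gives \eqref{eq:signal}. For \eqref{eq:noise}, write $D[\xi]=\EE[(x-F)\ip{x-F}{\xi}\mid w_\Gamma]$ in both factors and apply \eqref{eq:cov}.

Next, add an observation $w'=\eps xB+\sqrt\eps zB^{1/2}$ with independent noise. The new posterior mean is $F'=F(w_\Gamma+w')$, and $w_\Gamma+w'$ has the law of $w_{\Gamma+\eps B}$. As $\EE[F'\mid w_\Gamma]=F$,
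$$T(\Gamma+\eps B)-T(\Gamma)=s^2\,\EE(F'-F)^*(F'-F)\succeq0.$$
This proves monotonicity. It also proves \eqref{eq:deriv}, because $F'-F=\sqrt\eps D[zB^{1/2}]+O(\eps)$ in $L^2$. Finally, as in \cite{pwbm}, for scalar $\gamma$ the Hermitian element $T(\gamma)$ is invariant under conjugation by every $x(h)$. It is scalar by Schur's lemma.
\end{proof}

\subsection{Fixed points}

By continuity, $\gamma(\sigma)=\sigma T(\gamma(\sigma))$ and $T(\gamma^-)=\gamma^-$. By monotonicity and induction on the iterates from $0$,
\begin{equation}\label{eq:compare}
\Gamma\succeq0\ \text{ and }\ \sigma T(\Gamma)+\eps\preceq\Gamma\quad\Longrightarrow\quad\gamma(\sigma,\eps)\preceq\Gamma.
\end{equation}
The support of $\gamma(\sigma)$ in $\cP$ grows with $\sigma$. Fix $\sigma_0<1$ such that it equals one set $\cS$ for all $\sigma\in[\sigma_0,1)$, and define
$$\gamma^0=\gamma(\sigma_0).$$

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
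We have $\gamma^0\le T(\gamma^0)$ and $\gamma^0\le\gamma^-$. So $\gamma^k$ increases to a fixed point $\gamma'\le\gamma^-$ with support $\cS$. Fix $\sigma\in[\sigma_0,1)$, and let $u_\eps$ be the part of $\gamma(\sigma,\eps)$ outside $\cS$, which tends to $0$ with $\eps$. Put $b=\min(\gamma(\sigma,\eps),\gamma'+u_\eps)$, coordinatewise.

We have $\sigma T(b)+\eps\le\gamma(\sigma,\eps)$, and the right side equals $b$ outside $\cS$. On $\cS$ we also have $\sigma T(b)+\eps\le\sigma T(\gamma'+u_\eps)+\eps\to\sigma\gamma'<\gamma'$. Hence $\sigma T(b)+\eps\le b$ for small $\eps$, and \eqref{eq:compare} gives $\gamma(\sigma,\eps)\le\gamma'+u_\eps$. Letting $\eps\downarrow0$ and then $\sigma\uparrow1$ yields $\gamma^-\le\gamma'$.
\end{proof}

For $\tau\ge0$, let $\Pi=\Pi_\tau(\Gamma)\in\cA$ be the spectral projection of $\Gamma$ onto the eigenvalues in $[0,\tau]$. These are the directions about which little is known. Let $\ell_\tau(\Gamma)$ be the norm of the operator $a\mapsto\Pi L_\Gamma(a)\Pi$ on $\Pi\cA\Pi$. Equivalently,
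$$\ell_\tau(\Gamma)=\max\{\ip a{L_\Gamma a}_*:a\in\Pi\cA\Pi,\ |a|_*\le1\}.$$

\begin{lemma}\label{lem:stable}
If $\sigma<1$, $T(\Gamma)\preceq\Gamma$ and $\ell_0(\Gamma)<1/\sigma$, then $\Gamma\succeq\gamma(\sigma)$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\ker\Gamma$, and let $L'(a)=\Pi L_\Gamma(a)\Pi$. The series $B=\sum_{j\ge0}(\sigma L')^j(\Pi)$ converges, and $B\succeq\Pi$ by \eqref{eq:noise}. By \eqref{eq:deriv},
$$\Gamma+\eps B-\sigma T(\Gamma+\eps B)\succeq(1-\sigma)\Gamma+\eps\big(B-\sigma L_\Gamma(B)\big)+o(\eps).$$
Decompose the right side along the range and the kernel of $\Gamma$. The first diagonal block is bounded below by a positive constant. The second is $\eps\Pi+o(\eps)$, and the off-diagonal blocks are $O(\eps)$. So the matrix is positive definite for small $\eps$. Now \eqref{eq:compare} gives $\Gamma+\eps B\succeq\gamma(\sigma)$, and we let $\eps\downarrow0$.
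\end{proof}

Fix $\sigma_1\in(\sigma_0,1)$ and $\kappa\in(1,1/\sigma_1)$.

\begin{lemma}\label{lem:three}
For every $\tau>0$ there is $\delta_1>0$ such that each $\Gamma$ with $0\preceq\Gamma\preceq s^2$ satisfies at least one of the following:
$$\text{(a) }\Gamma\succeq\gamma^0;\qquad\text{(b) }T(\Gamma)-\Gamma\text{ has an eigenvalue above }\delta_1;\qquad\text{(c) }\ell_\tau(\Gamma)\ge\kappa.$$
\end{lemma}

\begin{proof}
Otherwise there are $\Gamma_i\to\Gamma$ that violate (a) and (c), with $T(\Gamma)\preceq\Gamma$. Let $\Pi=\Pi_0(\Gamma)$ and $\Pi_i=\Pi_\tau(\Gamma_i)$. Then $\tau\,\Pi(1-\Pi_i)\Pi\preceq\Pi\Gamma_i\Pi\to0$, so $\Pi_ia\Pi_i\to a$ for every $a\in\Pi\cA\Pi$. Thus $\ell_0(\Gamma)\le\kappa$, and Lemma~\ref{lem:stable} gives
$$\Gamma\succeq\gamma(\sigma_1)=\sigma_1T(\gamma(\sigma_1))\succeq\sigma_1T(\gamma^0)=(\sigma_1/\sigma_0)\gamma^0.$$
Hence $\Gamma_i\succeq\gamma^0$ on $\cS$ for large $i$. Outside $\cS$ the same inequality is trivial. So $\Gamma_i$ satisfies (a), a contradiction.
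\end{proof}

\subsection{Threshold at $\lambda=1$}

Comparing $F$ with the linear estimator $w_\rho/(\gamma_\rho+d_\rho)$ gives, for scalar $\gamma$,
\begin{equation}\label{eq:linear}
T_\rho(\gamma)\ge\frac{s_\rho^2\gamma_\rho}{\gamma_\rho+d_\rho},\qquad\text{and hence}\qquad\gamma_\rho(\sigma,\eps)\ge d_\rho(\sigma\lambda_\rho^2-1).
\end{equation}
So $\gamma^-_\rho\ge d_\rho(\lambda_\rho^2-1)$. On the other hand, Schur orthogonality gives $L_0(a)=\lambda^2a$. If every $\lambda_\rho\le1$, Lemma~\ref{lem:stable} with $\Gamma=0$ shows that $\gamma^-=0$. Thus $\gamma^-\neq0$ exactly when some $\lambda_\rho$ exceeds $1$, the threshold predicted in \cite{pwbm}.

\section{Derivation of the initialization}\label{sec:init}

\subsection{Queries}

The procedure runs for at most $N$ rounds, where $N$ is a constant chosen later. We first set aside a vanishing share of the signal for each round, by standard Gaussian splitting. Let $\eta=n^{-1/2}$. Append $N$ independent Gaussian ensembles to $H$, and apply to this list a real orthogonal matrix with first column $(\sqrt{1-N\eta},\sqrt\eta,\dots,\sqrt\eta)$. With $\hat s=\sqrt{1-N\eta}\,s$, the result is
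$$H_0=\frac{\hat s}{\sqrt n}XX^*+W_0,\qquad H_r=\frac{\sqrt\eta\,s}{\sqrt n}XX^*+W_r\quad(1\le r\le N),$$
where the $W_r$ are independent ensembles. Since $H=\sqrt{1-N\eta}\,H_0+\sqrt\eta\sum_{r\ge1}H_r$, we have $\|H-H_0\|=o(\sqrt n)$.

We maintain $Q=(Q_1,\dots,Q_t)\in\cA^{n\times t}$ with $Q^*Q=I$, and write $P_t=QQ^*$ and $P_t^\perp=I-P_t$. To \emph{query} $v\in\cA^n$, we add a column $Q_{t+1}$ such that $P_{t+1}v=v$. This is done by Gram--Schmidt on each frequency, padding if necessary. We then draw a fresh standard Gaussian $\xi\in\cA^n$ and record the \emph{response}
$$R_{t+1}=P_{t+1}^\perp H_0Q_{t+1}+P_{t+1}\xi.$$
The number $t$ will always have a deterministic bound $t_{\max}=O(\log n)$. In the analysis, the \emph{past} consists of $g$, the matrices $H_1,\dots,H_N$, and the products $H_0Q_i$ and Gaussian vectors generated so far. Put $\Theta_j=\hat sX^*Q_j/\sqrt n$ and $\Theta=(\Theta_1,\dots,\Theta_t)$.

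The next lemma uses Bolthausen's conditioning technique \cite{bolt,bm}. Filling in the explored directions with fresh noise is a device from \cite{lw}.

\begin{lemma}\label{lem:cond}
We have $R_j=P_j^\perp X\Theta_j+Z_j$, where $Z_j\in\cA^n$ is a standard Gaussian independent of the past at the time $Q_j$ is chosen. With $Z=(Z_1,\dots,Z_t)$,
\begin{equation}\label{eq:WQ}
W_0Q=Z+QZ^*Q+O(\log n).
\end{equation}
\end{lemma}

\begin{proof}
Suppose inductively that, given the past, $P_{j-1}^\perp W_0P_{j-1}^\perp$ is a Gaussian ensemble on the range of $P_{j-1}^\perp$. By unitary invariance, its blocks $Q_j^*W_0Q_j$, $P_j^\perp W_0Q_j$ and $P_j^\perp W_0P_j^\perp$ are conditionally independent. The first and last are ensembles, and the middle one is standard Gaussian on the range of $P_j^\perp$. This continues the induction, and shows that $Z_j=P_j^\perp W_0Q_j+P_j\xi$ is as claimed.

The matrix $W_0Q-Z-QZ^*Q$ is annihilated by $P_t^\perp$. Its product with $Q^*$ is Hermitian, with entries $Q_i^*W_0Q_j-Q_i^*Z_j-Z_i^*Q_j$. For $i>j$ the first two terms cancel, and the third is a standard Gaussian in $\cA$. For $i=j$ all three terms have bounded second moment. So the expected squared norm is $O(t_{\max}^2)$.
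\end{proof}

We draw one more standard Gaussian $Z_0\in\cA^n$ at the outset. After padding with independent vectors, $\bar Z=(Z_0,\dots,Z_{t_{\max}})$ is a standard Gaussian array independent of $g$. The following law of large numbers is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:lln}
Let $\varphi$ be pseudo-Lipschitz, and let $\bar z$ be a standard Gaussian row independent of $x$. Uniformly over $h\in G$, over $c,c'\in\cA^{t_{\max}+1}$ of bounded norm, and over a bounded parameter $\pi$ of fixed dimension,
$$\frac1n\sum_u\varphi\big(x(g_uh),(\bar Zc)_u,(\bar Zc')_u,\pi\big)=\EE\,\varphi(x,\bar zc,\bar zc',\pi)+o(1).$$
\end{lemma}

Because the estimate is uniform, $h,c,c',\pi$ may depend on the data. By Cauchy--Schwarz, it survives perturbing the vector arguments by $o(\sqrt n)$.

\subsection{Calibration}

\begin{algorithm}[Calibration in round $r$]\label{alg:cal}\leavevmode
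\begin{itemize}
\item Set $S=\hat s^2s^{-1}(\eta n)^{-1/2}\,Q^*H_rQ$.
\item Let $U\in\cA^t$, with $U^*U=1$, consist of the top $d_\rho$ eigenvectors of $S_\rho$ on each frequency.
\item Set $y=\sum_j\big(R_j+\sqrt n\,\hat s^{-1}\sum_{i\le j}Q_iS_{ij}\big)U_j\in\cA^n$.
\item Let $\theta$ maximize the following log-likelihood over a $(1/\log n)$-net of $\{\theta\in\cA:\theta\theta^*\preceq s^2\}$:
$$\frac1n\sum_u\log\int_G\exp\big(\ip{y_u}{x(h)\theta}-\tfrac12|\theta|^2\big)\,dh.$$
\item Return $U$, $y$, $\theta$, $\Gamma=\theta\theta^*$ and $w=y\theta^*$.
\end{itemize}
\end{algorithm}

\begin{lemma}\label{lem:cal}
There is $h\in G$, determined by the past, such that $\tX=Xx(h)$ satisfies
$$y=\tX\theta+ZU+o(\sqrt n),\qquad\frac{s^2}{n}\tX^*P_t\tX=\Gamma+o(1).$$
\end{lemma}

\begin{proof}
The matrix $H_r$ has not been used before, so $W_r$ is independent of $Q$. Hence $S=\Theta^*\Theta+O(n^{-1/4}\log n)$. Since $P_jX\Theta_j=\sqrt n\,\hat s^{-1}\sum_{i\le j}Q_i\Theta_i^*\Theta_j$, Lemma~\ref{lem:cond} gives
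$$y=X\theta_0+ZU+o(\sqrt n),\qquad\theta_0=\Theta U.$$
On frequency $\rho$ the matrix $\Theta^*\Theta$ has rank at most $d_\rho$, so the remaining eigenvalues of $S_\rho$ are $o(1)$. It follows that $\Theta(I-UU^*)=o(1)$. Thus $\theta_0\theta_0^*=\Theta\Theta^*+o(1)$, where $\Theta\Theta^*=\hat s^2X^*P_tX/n$. Also $\theta_0\theta_0^*\preceq\Theta\Theta^*\preceq s^2$.

Let $m_\theta$ be the law of $x\theta+z$. By Lemma~\ref{lem:lln}, uniformly in $\theta$, the log-likelihood at $\theta_0$ exceeds that at $\theta$ by $\mathrm{KL}(m_{\theta_0}\|m_\theta)+o(1)$. This divergence is jointly continuous and the mesh of the net tends to $0$. So the divergence is $o(1)$ at the chosen $\theta$.

If the divergence vanishes, then dividing characteristic functions by that of $z$ shows that $x\theta$ and $x\theta_0$ have the same law. Their supports agree, so $\theta$ and $\theta_0$ lie in one $G$-orbit. By compactness, the chosen $\theta$ therefore satisfies $\theta_0=x(h)\theta+o(1)$ for some $h$. Both claims follow.
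\end{proof}

In particular $w=\tX\Gamma+ZU\theta^*+o(\sqrt n)$, and $(U\theta^*)^*(U\theta^*)=\Gamma$. Lemma~\ref{lem:lln} then gives, for pseudo-Lipschitz $\varphi$,
\begin{equation}\label{eq:state}
\frac1n\sum_u\varphi(\tX_u,w_u)=\EE\,\varphi(x,w_\Gamma)+o(1),
\end{equation}
where the expectation is taken with $\Gamma$ held fixed.

\subsection{The initialization algorithm}

The remaining parameters are a constant $\tau>0$, a finite set $\cN\subset[1,\infty)$ and a length $J=O(\log n)$. Proposition~\ref{prop:escape} will supply them.

\begin{algorithm}[Initialization]\label{alg:init}\leavevmode
\begin{itemize}
\item Split $H$, and query an arbitrary fixed vector.
\item For each round $r=1,\dots,N$:
\begin{enumerate}
\item Calibrate, obtaining $U,y,\theta,\Gamma,w$.
\item If $\Gamma\succeq\gamma^0$, let $b=\theta^{-1}\gamma^0$ on $\cS$ and $b=0$ elsewhere, so that $b^*b\preceq\gamma^0$. Stop and return
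$$w^0=yb+Z_0(\gamma^0-b^*b)^{1/2},\qquad V^{-1}=\sqrt n\,s^{-1}QUb.$$
\item Query $F(w)$.
\item Let $\Pi=\Pi_\tau(\Gamma)$, and let $D$ act on $\cA^n$ by $D(w_u)$ on entry $u$. For each $\nu\in\cN$, draw a standard Gaussian $\xi^0$ and set $p^0=\xi^0\Pi$. Then for $j=1,\dots,J$, query $v^{j-1}=D[p^{j-1}]\Pi$, call the new column and response $Q^{j}$ and $R^{j}$, draw a standard Gaussian $\xi^j$, and set
$$b_j=\frac{s}{\nu\sqrt n}(Q^{j})^*v^{j-1},\qquad p^j=R^{j}b_j+\xi^j\Pi.$$
\end{enumerate}
\item If no round has stopped, return $w^0=V^{-1}=0$.
\end{itemize}
\end{algorithm}

Including calibration, the algorithm makes $O(\log n)$ products with the matrices $H_r$. Each costs one product with $H$ and $O(n^2)$ further operations. The splitting takes time $O(n^2)$, and the remaining steps take time $n\,\mathrm{polylog}(n)$. This gives the bounds in Theorem~\ref{thm:main}.

We measure progress by $\Phi=|P_tX|^2/n$. It lies in $[0,|1|^2]$, never decreases, and is unchanged if $X$ is replaced by $\tX$.

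\subsection{Escaping an unstable state}

Write $\ell=\ell_\tau(\Gamma)$. In step 4 the signal can grow by a factor of about $\ell/\nu$ or more per iteration, while the noise grows by at most about $\sqrt\ell/\nu$. We will use a value of $\nu$ between $\sqrt\ell$ and $\ell$. The injected vectors $\xi^j$ keep the signal from staying at zero. The next lemma, proved in Appendix~\ref{app:lemmas}, isolates this mechanism.

\begin{lemma}\label{lem:saddle}
For $0<c_1\le1\le C_1$ there are $c_2,c_3>0$ with the following property. Let $A$ be a positive semidefinite operator on a Euclidean space, with $\|A\|\le C_1$ and no eigenvalue in $(1-c_1,1+c_1)$. Write $q^+$ and $q^-$ for the components of $q$ with eigenvalues above and below $1$. Let $q_j$ be adapted to a filtration $\cG_j$, with $q_0=0$, and let $\cE_j\in\cG_j$ be decreasing events. Suppose that on $\cE_j$,
$$q_{j+1}=Aq_j+e_j+\zeta_j,$$
where $e_j$ is $\cG_j$-measurable with $|e_j|\le c_2|q_j|$, and where, given $\cG_j$, the vector $\zeta_j$ is a centered Gaussian with $\EE|\zeta_j|^2\le C_1$ and $\EE|\zeta_j^+|^2\ge c_1$. Then for all $k$,
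$$\Pr\big(\cE_{2k}\cap\{|q_{2k}|^2\le e^{c_3k}\}\big)\le3e^{-c_3k}.$$
\end{lemma}

\begin{proposition}\label{prop:escape}
There are $\tau,\delta>0$, a finite set $\cN$ and $J=O(\log n)$, none depending on $N$, such that the following event has probability $o(1)$ in each round: step 4 is reached with $\ell_\tau(\Gamma)\ge\kappa$, and $\Phi$ increases by at most $\delta^2$ during the round.
\end{proposition}

\begin{proof}
Condition on the past at the end of calibration. We may assume that the errors in Lemma~\ref{lem:cal}, and in \eqref{eq:state} for the finitely many test functions used below, are bounded by a deterministic $o(1)$. Suppose that $\ell=\ell_\tau(\Gamma)\ge\kappa$. In this proof, $c$ and $C$ do not depend on $\tau,\delta\in(0,1)$ or on $N$.

\paragraph{The linear operator.} Let $P_\circ$ be the projection at the time of calibration, and let $X_\circ=P_\circ^\perp\tX$. Define an operator on $\cA\Pi$ by
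$$\hat L(a)=\frac{s^2}{n}X_\circ^*D[X_\circ a]\Pi,\qquad\text{so that}\qquad\ip{a'}{\hat La}_*=\frac1n\ip{X_\circ a'}{D[X_\circ a]}.$$
It is self-adjoint and positive semidefinite. Choose $a\in\Pi\cA\Pi$ with $|a|_*=1$ and $\ip a{L_\Gamma a}_*=\ell$. By Lemma~\ref{lem:cal}, $|P_\circ\tX a|^2/n=\ip a{\Gamma a}_*+o(1)\le\tau+o(1)$. So \eqref{eq:state} and \eqref{eq:signal} give
\begin{equation}\label{eq:top}
\|\hat L\|\ge\frac1n\ip{\tX a}{D[\tX a]}-C\sqrt\tau-o(1)\ge\ell-C\sqrt\tau-o(1).
\end{equation}

\paragraph{Choice of $\nu$.} Let $m=\dim_\RR\cA$, and let $\ell_{\max}\ge\kappa$ be a constant bounding every $\|L_\Gamma\|$. Set
$$c_0=\frac{\kappa-\sqrt\kappa}{3(m+2)},\qquad\cN=3c_0\ZZ\cap[1,\ell_{\max}].$$
Fix $\tau$ so small that \eqref{eq:top} gives $\|\hat L\|\ge\ell-c_0$ for large $n$. The interval $[\sqrt\ell+c_0,\ell-2c_0]$ has length at least $3c_0(m+1)$, so it contains at least $m+1$ points of $\cN$. Each eigenvalue of $\hat L$ is within $c_0$ of at most one of them. So one such point $\nu$ is at distance at least $c_0$ from the spectrum of $\hat L$. It satisfies
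$$\|\hat L\|\ge\nu+c_0,\qquad\frac{\ell}{\nu^2}\le\chi:=\frac{\ell_{\max}}{\ell_{\max}+2c_0}<1.$$
We analyze the run with this $\nu$.

\paragraph{The iterates.} Let $P^j$ be the projection after $j$ queries of this run, and let $X_j=(I-P^j)\tX$. By Lemma~\ref{lem:cond},
$$p^j=X_ja_j+\Xi_j,\qquad a_j=\frac{\hat s}{\sqrt n}\tX^*Q^jb_j,\qquad\Xi_j=Z^jb_j+\xi^j\Pi.$$
Here $Z^j$ is the Gaussian part of $R^j$, and $a_0=b_0=0$. Both $a_j$ and $b_j$ lie in $\cA\Pi$.

Let $\cG_j$ be the past just before $R^j$ and $\xi^j$ are generated. It determines $X_j$, $a_j$ and $b_j$. Given $\cG_j$, the entries of $\Xi_j$ are independent copies of $zB_j^{1/2}$, where $B_j=b_j^*b_j+\Pi\in\Pi\cA\Pi$. Put $K=(|1|_*+1)/(1-\chi)$, and let $\cE_j\in\cG_j$ be the event that
\begin{equation}\label{eq:good}
|X_i-X_\circ|\le\delta\sqrt n\quad\text{and}\quad|B_i|_*\le K\qquad\text{for all }i\le j.
\end{equation}
On $\cE_j$ with $j\geq1$ we have $|\tX^*Q^j|\le|(P^j-P_\circ)\tX|\le\delta\sqrt n$. Therefore $|a_j|\le C\delta$ on $\cE_j$ for every $j$.

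\paragraph{The noise stays bounded.} On $\cE_j$ we have $|v^j-D[\Xi_j]\Pi|\le C\delta\sqrt n$. Consider $s^2D[\Xi_j]^*D[\Xi_j]/n$ given $\cG_j$. Its variance is at most $C/n$. By the computation behind \eqref{eq:noise}, its mean is linear in $B_j$, with coefficients that are averages of bounded Lipschitz functions of $w_u$. By \eqref{eq:state}, this mean is $L_\Gamma(B_j)+o(1)$, uniformly in $j$.

Apply Chebyshev's inequality and a union bound. With probability $1-o(1)$, for every $j<J$ at which $\cE_j$ holds,
$$0\preceq b_{j+1}^*b_{j+1}\preceq\frac{s^2}{\nu^2n}(v^j)^*v^j\preceq\nu^{-2}\,\Pi L_\Gamma(B_j)\Pi+C\delta+o(1).$$
The norm $|\cdot|_*$ is monotone on positive semidefinite elements. So $|B_{j+1}|_*\le\chi K+|1|_*+C\delta+o(1)\le K$ if $\delta$ is small. Also $|B_0|_*\le K$. Thus, with probability $1-o(1)$, if $\cE_J$ fails then the first inequality in \eqref{eq:good} fails for some $i\le J$.

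\paragraph{The signal grows.} Put $q_j=\sqrt n\,a_j$. Since $Q^{j+1}(Q^{j+1})^*v^j=(I-P^j)v^j$,
$$q_{j+1}=\frac{s\hat s}{\nu\sqrt n}X_j^*v^j=\nu^{-1}\hat L_jq_j+\zeta_j,$$
where
$$\hat L_j(a)=\frac{s\hat s}{n}X_j^*D[X_ja]\Pi,\qquad\zeta_j=\frac{s\hat s}{\nu\sqrt n}X_j^*D[\Xi_j]\Pi.$$
On $\cE_j$ we have $\|\hat L_j-\hat L\|\le C\delta+o(1)$. Given $\cG_j$, the vector $\zeta_j$ is a centered Gaussian with $\EE|\zeta_j|_*^2\le C$.

Let $e$ be a unit top eigenvector of $\hat L$. Then $\ip e{\zeta_j}_*=\sqrt{1-N\eta}\,\ip{D[X_je]}{\Xi_j}/(\nu\sqrt n)$. Since $B_j\succeq\Pi$, its conditional variance is at least $c\,|D[X_je]\Pi|^2/n$. This is bounded below by a positive constant, because for small $\delta$
$$\tfrac12\le|\hat L_je|_*\le C\,|D[X_je]\Pi|/\sqrt n.$$
So Lemma~\ref{lem:saddle} applies to $A=\hat L/\nu$ once $\delta$ is small enough. Take $J=2k$ with $k=\lceil2\log n/c_3\rceil$. On $\cE_J$ we have $|q_J|_*^2\le Cn\le e^{c_3k}$ for large $n$, and hence $\Pr(\cE_J)=o(1)$.

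Combining the last two steps, with probability $1-o(1)$ some $i\le J$ has $|X_i-X_\circ|^2>\delta^2n$. The left side equals $|P^iX|^2-|P_\circ X|^2$, so $\Phi$ has increased by more than $\delta^2$.
\end{proof}

\section{Correctness of state evolution}\label{sec:correct}

We now prove Theorem~\ref{thm:main}(i). Take $\tau,\delta,\cN,J$ from Proposition~\ref{prop:escape}, and then $\delta_1$ from Lemma~\ref{lem:three}.

\subsection{The initialization terminates}

Consider a round that does not stop. Then $\Gamma$ is in case (b) or case (c) of Lemma~\ref{lem:three}. Proposition~\ref{prop:escape} covers case (c).

In case (b), let $V=F(w)$, and let $P$ and $P'$ be the projections before and after step 3. Expand $(P'\tX-V)^*(P'\tX-V)\succeq0$, and use $P'V=V$ and \eqref{eq:state}. This gives
$$\frac{s^2}{n}\tX^*P'\tX\succeq\frac{s^2}{n}\big(\tX^*V+V^*\tX-V^*V\big)=T(\Gamma)+o(1).$$
By Lemma~\ref{lem:cal}, the positive semidefinite element $s^2\tX^*(P'-P)\tX/n$ has an eigenvalue above $\delta_1-o(1)$.

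In both cases, outside an event of probability $o(1)$, the round increases $\Phi$ by at least
$$\delta_2=\min\big(\delta^2,\ \delta_1/(2\max_\rho s_\rho^2)\big).$$
Choose $N>|1|^2/\delta_2$. Since $\Phi\le|1|^2$, some round stops with probability $1-o(1)$. From now on $h$ and $\tX$ refer to that round.

\subsection{Onsager correction}

For the analysis, continue the query process with $V^0,V^1,\dots$. This is legitimate because $V^k$ is determined by the past once $V^{k-1}$ has been queried: the product $HV^{k-1}$ is a function of $H_0Q$ and $H_1,\dots,H_N$. Put $c_k=sQ^*V^{k-1}/\sqrt n$, so that $Qc_k=sV^{k-1}/\sqrt n$. Later queries only append zeros to $c_k$. Let $f_0=(\gamma^0-b^*b)^{1/2}$, and let $f_k=0$ for $k\ge1$. We claim that
\begin{equation}\label{eq:induct}
w^k=\tX\gamma^k+Zc_k+Z_0f_k+o(\sqrt n),\qquad c_k^*c_k+f_k^2=\gamma^k+o(1).
\end{equation}
For $k=0$ this follows from Lemma~\ref{lem:cal}, since $c_0=Ub$ and $\theta b=\gamma^0$.

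Assume \eqref{eq:induct} for some $k$, and query $V=V^k$. With $a=s^{-2}\gamma^{k+1}$, Lemma~\ref{lem:lln} gives
\begin{equation}\label{eq:overlap}
\tX^*V/n=a+o(1),\qquad V^*V/n=a+o(1).
\end{equation}
Next, $\ip{c'}{Z^*V}=\ip{Zc'}{V}$ for $c'\in\cA^t$. Apply Lemma~\ref{lem:lln}, Gaussian integration by parts and \eqref{eq:cov}. With $F$ and $D$ evaluated at $w_{\gamma^k}$, and $z$ independent of $w_{\gamma^k}$, we get uniformly over unit vectors $c'$
$$\frac1n\ip{c'}{Z^*V}=\sum_j\EE\ip{zc'_j}{D[zc_{k,j}]}+o(1)=\sum_j\EE\ip{(x-F)c_j'^*}{(x-F)c_{k,j}^*}+o(1).$$
Since $\EE(x-F)^*(x-F)=1-a$, this says that $Z^*V/n=c_k(1-a)+o(1)$.

Now use $\|H-H_0\|=o(\sqrt n)$, the identity $V=QQ^*V$ and \eqref{eq:WQ}:
\begin{align*}
\frac{s}{\sqrt n}HV&=\frac{s^2}{n}\tX\tX^*V+Zc_{k+1}+\frac{s}{\sqrt n}QZ^*V+o(\sqrt n)\\
&=\tX\gamma^{k+1}+Zc_{k+1}+s^2V^{k-1}(1-a)+o(\sqrt n).
\end{align*}
By \eqref{eq:overlap}, the Onsager term of Algorithm~\ref{alg:amp} cancels the third summand up to $o(\sqrt n)$. Moreover $c_{k+1}^*c_{k+1}=s^2V^*V/n=\gamma^{k+1}+o(1)$. This proves \eqref{eq:induct} for $k+1$. Applying Lemma~\ref{lem:lln} to \eqref{eq:induct} completes the proof of Theorem~\ref{thm:main}. \qed

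\medskip
Since $F$ is bounded, \eqref{eq:overlap} also gives the error of AMP:
\begin{equation}\label{eq:err}
\lim_k\lim_n\mathrm{Err}\big(V^k(V^k)^*\big)=|s|^2-|\gamma^-|_*^2.
\end{equation}

\section{Statistical-to-computational gaps}\label{sec:gaps}

\subsection{Free energy}

For $\alpha\ge0$ and $B\succeq0$, suppose that we observe $\sqrt\alpha\,sXX^*/\sqrt n+W$ and $XB^{1/2}+\xi$, where $\xi$ is an independent standard Gaussian. Let $f_n(\alpha,B)$ be $1/n$ times the Kullback--Leibler divergence of these observations from pure noise. Then $f_n(0,B)=\psi(B)$. We use the following replica formula, whose notation is translated in Appendix~\ref{app:dict}.

\begin{theorem}[{\cite[Theorem 3.1(a)]{ywf}}]\label{thm:ywf}
For $\alpha>0$, $f_n(\alpha,0)\to f(\alpha):=\max_{\Gamma\succeq0}\big\{\psi(\Gamma)-|\Gamma|_*^2/(4\alpha)\big\}$.
\end{theorem}

Let $X'$ be a posterior sample, and put $\Omega=s^2X^*X'/n$. The I-MMSE identities \cite{gsv,rpd} read
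\begin{equation}\label{eq:immse}
\partial_\alpha f_n=\tfrac14\EE|\Omega|_*^2,\qquad\nabla_Bf_n=\tfrac12\EE\Omega,
\end{equation}
with the gradient taken for $\ip\cdot\cdot_*$. In particular $\mathrm{MMSE}_n=|s|^2-4\partial_\alpha f_n(1,0)$. Additional observations can only reduce a mean squared error, so $f_n$ is convex in $\alpha$. Exactly as in Lemma~\ref{lem:T}, $\EE\Omega$ is monotone in $B$ and is scalar when $B$ is scalar.

\begin{proof}[Proof of Theorem~\ref{thm:opt}(i)]
Let $\Gamma$ maximize $\Psi$. By \eqref{eq:immse} at $\alpha=0$, we have $\nabla\Psi=(T(\Gamma)-\Gamma)/2$. Moving in positive semidefinite directions shows that $T(\Gamma)\preceq\Gamma$. Moving in the direction $-\Gamma$ then gives $|\Gamma-T(\Gamma)|_*^2\le\ip{\Gamma}{\Gamma-T(\Gamma)}_*\le0$. So $T(\Gamma)=\Gamma$.

Pass to a subsequence of $n$ along which $\EE\Omega$ at $(\alpha,B)=(1,\eps)$ converges to a scalar $\omega_\eps$ for every rational $\eps>0$. Let $\bar\gamma$ be the decreasing limit of $\omega_\eps$ as $\eps\downarrow0$.

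We first show that $\Gamma\preceq\bar\gamma$, using Guerra's interpolation in the form of \cite{kxz}. By \eqref{eq:immse}, the derivative of $\alpha\mapsto f_n(\alpha,B+(1-\alpha)\Gamma)$ is at least $-|\Gamma|_*^2/4$. Hence $f_n(1,B)\ge\psi(B+\Gamma)-|\Gamma|_*^2/4$. Also $f_n(1,0)\to\Psi(\Gamma)$ by Theorem~\ref{thm:ywf}. For $0\preceq B\preceq1$, monotonicity of $\EE\Omega$ now gives
$$\psi(\Gamma+\eps B)-\psi(\Gamma)\le\liminf_n\big(f_n(1,\eps B)-f_n(1,0)\big)\le\tfrac\eps2\ip B{\omega_\eps}_*.$$
Divide by $\eps$ and let $\eps\downarrow0$. We get $\ip B{T(\Gamma)}_*\le\ip B{\bar\gamma}_*$ for all such $B$, so $\Gamma=T(\Gamma)\preceq\bar\gamma$.

In the other direction, Jensen's inequality and convexity give, for $r>0$,
$$\tfrac14|\omega_\eps|_*^2\le\liminf_n\partial_\alpha f_n(1,\eps)\le\frac{f(1+r)-f(1)+C\eps}{r}.$$
Letting $\eps\downarrow0$ and then $r\downarrow0$ yields $|\bar\gamma|_*^2\le4f'(1+)$. By the envelope theorem, $4f'(1+)$ is the largest value of $|\Gamma|_*^2$ among the maximizers of $\Psi$. A maximizer with $0\preceq\Gamma\preceq\bar\gamma$ and $|\Gamma|_*\ge|\bar\gamma|_*$ must equal $\bar\gamma$.
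\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(ii)]
By convexity and the previous proof,
\begin{equation}\label{eq:mmse}
\liminf_n\mathrm{MMSE}_n\ge|s|^2-|\bar\gamma|_*^2.
\end{equation}
Exclude the countably many points of the ray at which $\gamma^-\ne\gamma^*$ or $f$ is not differentiable at $1$. At the other points, $\mathrm{MMSE}_n$ converges to the right side of \eqref{eq:mmse}. All maximizers of $\Psi$ then have the same norm, so $\bar\gamma$ is the only one. By part (i), it is also the only minimizer of the Bethe free energy.

We claim that $\bar\gamma\ge\gamma^*$. A maximizer of $\Psi(\gamma)+\frac\eps2\ip\gamma1_*$ over nonnegative scalars satisfies $T(\gamma)+\eps\le\gamma$, so it dominates $\gamma^*$ by \eqref{eq:compare}. As $\eps\downarrow0$ these maximizers converge to $\bar\gamma$, which proves the claim. Comparing with \eqref{eq:err}, AMP is Bayes-optimal if and only if $\gamma^*=\bar\gamma$.
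\end{proof}

\subsection{Examples}\label{sec:examples}

\paragraph{Large signal-to-noise ratios.} We prove Theorem~\ref{thm:opt}(iii). Let $\gamma'$ be the greatest fixed point of $T$, the decreasing limit of its iterates from $s^2$. Since $\bar\gamma\le\gamma'$, by \eqref{eq:err} and \eqref{eq:mmse} it suffices to show that $\gamma'=\gamma^-$.

The hypothesis implies $\min_\rho\lambda_\rho\ge C_0$, and we take $C_0>1$. Every scalar $\gamma\ge\gamma^-$ has coordinates at least $\min_\rho\lambda_\rho^2-1$, by \eqref{eq:linear}. Conditional expectation contracts $L^4$, so $\EE|x-F|^4\le16\,\EE|x-w_\gamma\gamma^{-1}|^4=16\,\EE|z\gamma^{-1/2}|^4$. Therefore
$$\|L_\gamma\|\le\max_\rho s_\rho^2\cdot\EE|x-F|^4\le C(G,\cP)\,\frac{\max_\rho\lambda_\rho^2}{(\min_\rho\lambda_\rho^2-1)^2}\le\frac12$$
if $C_0$ is large. Integrating \eqref{eq:deriv} from $\gamma^-$ to $\gamma'$ gives $|\gamma'-\gamma^-|_*\le\frac12|\gamma'-\gamma^-|_*$. So $\gamma'=\gamma^-$. \qed

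\paragraph{$U(1)$ with two frequencies.} In the model of Section~\ref{sec:intuition}, $F_1=0$ whenever $\gamma_1=0$. So $T_1(0,\gamma_2)=0$, and state evolution started with $\gamma_1=0$ never learns the first frequency. In contrast, we claim that $\gamma_1^->0$ whenever
$$\lambda_2>1\qquad\text{and}\qquad\lambda_1^2(2-\lambda_2^{-2})>1.$$
This includes $(\lambda_1,\lambda_2)=(0.9,2)$, and any $\lambda_1>1/\sqrt2$ once $\lambda_2$ is large.

To see this, take $\sigma<1$ close to $1$ and put $\gamma_2=\sigma\lambda_2^2-1$. At the state $(0,\gamma_2)$ we have $\Delta_1=\bar x_1x_1'$, so $\EE[\Delta_1\cdot2\operatorname{Re}\Delta_1]=1+\EE|F_2|^2$. By \eqref{eq:linear}, $\EE|F_2|^2\ge1-1/(\sigma\lambda_2^2)$. Hence \eqref{eq:deriv} gives $u_0>0$ such that $\sigma T_1(u,\gamma_2)>u$ for $0<u\le u_0$. But $u=\gamma_1(\sigma,\eps)$ is positive and satisfies $u\ge\sigma T_1(u,\gamma_2)$, by \eqref{eq:linear} and monotonicity. So $\gamma_1(\sigma,\eps)>u_0$ for every $\eps$, and $\gamma_1^-\ge u_0$.

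\appendix

\section{Normalizations of the Gaussian observation model}\label{app:dict}

\paragraph{The notation of \cite{pwbm}.} Their observation is $M_\rho=H_\rho/\sqrt{nd_\rho}$. For real and complex types, their iterates $C_\rho$ and $V_\rho$ are our $w_\rho/\sqrt{d_\rho}$ and $\sqrt{d_\rho}\,V_\rho$, and their $\gamma_\rho$ is ours. The factor $\beta_\rho=2$ replaces their sum over a conjugate pair. For quaternionic type they use the complex dimension $2d_\rho$. Their $C_\rho$, $V_\rho$ and $\gamma_\rho$ are then our $2w_\rho/\sqrt{2d_\rho}$, $\sqrt{2d_\rho}\,V_\rho$ and $2\gamma_\rho$.

Their update omits the diagonal blocks, and uses the empirical mean square of the matrix entries in place of its limit. Each change alters an update by $o(\sqrt n)$. Since $F$ is bounded and Lipschitz and $\|H\|=O(\sqrt n)$, any fixed iterate changes by $o(\sqrt n)$. So our theorems hold for either version.

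\paragraph{The notation of \cite{ywf}.} View $\rho(g)$ as a real orthogonal matrix of size $\beta_\rho d_\rho$. Our inner product is then the Frobenius inner product. Their observation for a pair $u<v$ is $\sqrt nH_{uv}$ together with independent noise orthogonal to $\cA$, and their signal strength is our $s_\rho^2$. Our diagonal blocks carry no information and change $f_n$ by $O(1/n)$.

Their potential at $\mathbf q$ is the formula for $\Psi$ at $\Gamma=s^2\mathbf q$, with $\mathbf q$ ranging over all real positive semidefinite matrices. The term $\psi$ depends on $\Gamma$ only through the numbers $\ip{\Gamma}{x(g)}$, and so only through the orthogonal projection of $\Gamma$ onto $\cA$. This projection is an average of conjugates by the unit elements of $\KK_\rho$. It preserves positivity and does not increase the norm, so the two suprema agree.

\section{Proofs of Lemmas~\ref{lem:lln} and~\ref{lem:saddle}}\label{app:lemmas}

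\begin{proof}[Proof of Lemma~\ref{lem:lln}]
For fixed $(x(h),c,c',\pi)$, the summands are independent and uniformly subexponential. By invariance of Haar measure, they have the stated mean. Bernstein's inequality bounds the probability of a deviation $\eps\le1$ by $2e^{-c_\varphi n\eps^2}$, for a constant $c_\varphi>0$.

The parameters range over a bounded set of dimension $O(\log n)$, which has an $\eps$-net of size $n^{O_\eps(1)}$. So the bound holds on the whole net with probability $1-o(1)$. With probability $1-o(1)$ we also have $\|\bar Z\|\le C\sqrt n$. On that event, Cauchy--Schwarz shows that both sides are $O(1)$-Lipschitz in the parameters. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Let $\vartheta=c_1/(2C_1)$ and $\phi(q)=|q^+|^2-\vartheta|q^-|^2$. The spectral gap gives $\phi(Aq)\ge\phi(q)+\vartheta c_1|q|^2$, and on $\cE_j$ we have $\EE[\phi(\zeta_j)\mid\cG_j]\ge c_1/2$. Choose $c_2$ with $2C_1c_2+c_2^2\le\vartheta c_1/2$, and put $c_4=\vartheta c_1/4$. Then on $\cE_j$,
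$$\EE[\phi(q_{j+1})\mid\cG_j]\ge\phi(q_j)+2c_4(1+|q_j|^2).$$
The deviation of $\phi(q_{j+1})$ from this mean has two parts. One is a centered Gaussian of variance $O(|q_j|^2)$. The other is $\phi(\zeta_j)$ minus its mean, which is uniformly subexponential. By Cauchy--Schwarz, the logarithmic moment generating function of the deviation at $-\alpha$ is $O(\alpha^2(1+|q_j|^2))$ for small $\alpha$. So there is $\alpha_0\in(0,1]$, depending only on $c_1$ and $C_1$, such that for $0<\alpha\le\alpha_0$,
$$\EE[e^{-\alpha\phi(q_{j+1})}\mid\cG_j]\le\exp\big(-\alpha\phi(q_j)-\alpha c_4(1+|q_j|^2)\big)\qquad\text{on }\cE_j.$$

Set $m_j(\alpha)=\EE[\mathbf 1_{\cE_j}e^{-\alpha\phi(q_j)}]$. Since $|q|^2\ge\max(0,\phi(q))$, we get both
$$m_{j+1}(\alpha)\le e^{-\alpha c_4}m_j(\alpha)\qquad\text{and}\qquad m_{j+1}(\alpha)\le m_j((1+c_4)\alpha).$$
Take $\alpha=\alpha_0(1+c_4)^{-k}$. Using the second inequality $k$ times and then the first $k$ times gives $m_{2k}(\alpha)\le m_k(\alpha_0)\le e^{-\alpha_0c_4k}$. If $|q_{2k}|^2\le(1+c_4)^k$, then $e^{-\alpha\phi(q_{2k})}\ge1/3$. Markov's inequality finishes the proof, with $c_3=\min(\alpha_0c_4,\log(1+c_4))$.
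\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We may assume that $t<n$, since the bound is otherwise trivial. Orthonormalize the queries and then the output, obtaining $Q_1,\dots,Q_{t+1}$. Let $u_j=\EE|X^*Q_j|^2$. Let $\mathrm{KL}_j$ be the divergence of the joint law of $g$, the algorithm's randomness and $HQ_1,\dots,HQ_j$ from the corresponding law when $H=W$.

By the conditioning in Lemma~\ref{lem:cond}, the new information at step $i$ is the Gaussian vector $P_{i-1}^\perp HQ_i$. Its covariance is at least the identity on its support. The signal shifts it within that support by $sP_{i-1}^\perp XX^*Q_i/\sqrt n$, which has norm at most $C|X^*Q_i|$. The chain rule gives $\mathrm{KL}_j\le C\sum_{i\le j}u_i$.

When $H=W$, the vector $Q_{j+1}$ is independent of $X$, whose entries are independent, bounded and centered. Hoeffding's inequality then gives $\EE\exp(c|X^*Q_{j+1}|^2)\le2$ under that law. By the Donsker--Varadhan inequality, $c\,u_{j+1}\le\mathrm{KL}_j+\log2$. Induction yields $\sum_{j\le t+1}u_j\le C^{t+1}$. Finally, $|X^*V|^2\le|V|^2\sum_j|X^*Q_j|^2$. \qed

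\end{document}
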